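# The Exact Algebraic Cost of Equivariance for Finite-Step Cumulant Estimators in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a closed-form separator can be equivariant, the property that makes performance independent of the mixing matrix. The estimators considered act on noiseless pre-whitened mixtures of r sources, use finitely many cumulant tensors, and stop after a bounded number of algebraic steps. They must be equivariant throughout their open domain, and consistent whenever at most one source kurtosis is zero. Square roots suffice only for two real sources. Radicals suffice exactly for up to four real or three complex sources. For every r we determine the least degree of the polynomial equations that must be solved in addition to radicals. It is 6 for four complex sources, 28 for eight and 120 for sixteen, and it grows quadratically in r. Degree r is enough if equivariance is given up.

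## 1. INTRODUCTION

After pre-whitening, a noiseless instantaneous mixture of $r\ge2$ independent, zero-mean, unit-variance sources reads

$$z=Qx,\qquad Q\in G,\tag{1}$$

with $G=O(r)$ for real and $G=U(r)$ for complex mixtures. Separation amounts to finding the *frame* of $Q$: the unordered set $\{P_1,\dots,P_r\}$ of orthogonal projectors onto its columns. An estimator is equivariant if transforming the data by $g\in G$ transforms the estimated frame by $g$. Its performance is then the same for all $Q$ [1].

For $r=2$, Zarzoso and Nandi [2] unified the known closed-form estimators as phases of cumulant combinations called centroids, and extended them to complex mixtures through bicomplex numbers. They observed that the performance of some of these extensions varies with the mixing parameters. For $r>2$ they resorted to iteration over pairs. One may wonder whether better formulas would remove both defects.

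Other methods show a similar tension. FOBI [3] is equivariant and needs one eigendecomposition, but it fails for equal kurtoses. Diagonalizing a generic slice of the cumulant tensor (e.g., [4]) copes with equal kurtoses, but fixing the slice destroys equivariance. JADE [5] and recent Jacobi methods [6] iterate. For three real dimensions, projection onto the set of frames has been computed by semidefinite programming [7].

This paper determines how large an equation a finite, consistent and equivariant estimator has to solve. The first values follow, with 1 meaning that radicals suffice.

| $r$ | 2, 3 | 4 | 5 | 6 | 7 | 8–15 | 16–24 | 25, 26 | 27–31 | 32–63 |
|---|---|---|---|---|---|---|---|---|---|---|
| equivariance not required | 1 | 1 | 5 | 6 | 7 | $r$ | $r$ | $r$ | $r$ | $r$ |
| equivariant, real | 1 | 1 | 5 | 6 | 7 | $r$ | 120 | 120 | 120 | 496 |
| equivariant, complex | 1 | 6 | 6 | 6 | 7 | 28 | 120 | 156 | 364 | 496 |

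Galois theory has been used before to exclude formulas for a prescribed quantity, such as the minimizer of a cost [8, 9], and our model of computation is essentially that of [9]. Here no cost is prescribed: the bounds concern all estimators at once, and they are attained. We know of no earlier result of this kind in source separation. The proofs borrow the use of fixed subspaces and normalizers from invariant theory [10], averaging over equivariant sets of bases from [11], and stratum-by-stratum extension from [12].

Throughout, $\mathrm j=\sqrt{-1}$, and $\mathcal H$ is the space of Hermitian $r\times r$ matrices (real symmetric ones for real mixtures). The fourth-order cumulants define the self-adjoint operator $\mathcal C(M)_{ik}=\sum_{l,m}\mathrm{Cum}[z_i,z_k^*,z_l,z_m^*]M_{ml}$ on $\mathcal H$. Under (1), with source kurtoses $\kappa_a$,

$$\mathcal C(M)=\sum_a\kappa_a\operatorname{tr}(P_aM)P_a.\tag{2}$$

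The operators (2) with at most one $\kappa_a=0$ are called *model points*.

## 2. SOLUTIONS FOR TWO SOURCES

For real mixtures put $\zeta=z_1+\mathrm jz_2$ and

$$\xi_4=\mathrm{Cum}[\zeta,\zeta,\zeta,\zeta],\quad \xi_2=\mathrm{Cum}[\zeta,\zeta,\zeta,\zeta^*],\quad \gamma=\mathrm{Cum}[\zeta,\zeta,\zeta^*,\zeta^*].$$

The weighted estimator of the rotation angle [2] is

$$\hat\theta=\tfrac14\angle\big(\omega\gamma\xi_4+(1-\omega)\xi_2^2\big),\qquad 0<\omega<1.\tag{3}$$

For arbitrary data, a rotation by $\theta$ multiplies this centroid by $e^{4\mathrm j\theta}$, and $z_2\mapsto-z_2$ conjugates it. So (3) is equivariant. Its frame is obtained with arithmetic and square roots. The bicomplex estimators of [2] use the same operations at every cumulant order, since they only take moduli and divide phases by 2 or 4.

An equivariant complex solution needs one more operation. With the Pauli matrices $\sigma_i$, write $P_{1,2}=(I\pm\sum n_i\sigma_i)/2$. Set $A_{ik}=\operatorname{tr}(\sigma_i\mathcal C(\sigma_k))$ and $v_i=\operatorname{tr}(\sigma_i\mathcal C(I))$. At a model point,

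$$M:=\omega A^2+(1-\omega)vv^T=\big[\omega(\kappa_1+\kappa_2)^2+(1-\omega)(\kappa_1-\kappa_2)^2\big]nn^T.\tag{4}$$

The dominant eigenvector of $M$ thus estimates $\pm n$; at $\omega=1/2$ this is the rotation used in JADE [5]. With $M_0$ the traceless part of $M$ and $s=(\operatorname{tr}M_0^2/6)^{1/2}$, the dominant eigenvalue is

$$\tfrac13\operatorname{tr}M+2s\cos\Big(\tfrac13\arccos\frac{\det M_0}{2s^3}\Big).\tag{5}$$

Formula (5) trisects an angle. We shall see that no choice of centroids can replace this trisection by bisections.

## 3. A GENERAL THEORY BASED ON GALOIS GROUPS

### 3.1. Estimators and Their Degree

Let $c$ be any finite list of cumulant or moment tensors of $z$, of arbitrary orders and conjugation patterns. It lies in a real vector space $\mathcal X$ on which $G$ acts linearly. An *estimator* is a map $f$ from a $G$-invariant open subset of $\mathcal X$ to the frames. It is *equivariant* if $f(gc)=gf(c)$ on that set. It is *consistent* for a mixture if it is continuous at the true value of $c$ and returns the true frame there.

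A *procedure of degree $d$* is a finite decision tree that may use constants, arithmetic, real and imaginary parts, sign tests, radicals of any order, and the roots of polynomials of degree at most $d$. Roots are listed lexicographically. An estimator has degree $d$ if such a procedure outputs its projectors in some order. Thus degree 1 means solvable by radicals, and any fixed number of $d\times d$ eigendecompositions has degree $d$.

For a prime power $q=p^k\ge4$, put

$$m(q)=\frac{q(q-1)}2\quad(p=2),\qquad m(q)=\frac{q^2-1}{p-1}\quad(p\text{ odd}),\tag{6}$$

except that $m(5)=5$, $m(7)=7$, $m(9)=27$ and $m(11)=11$. This is the least degree of a faithful permutation representation of the simple group $PSp(2k,p)$, read as $A_6$ when $q=4$. For $p=2$ and $k\ge4$ it is also that of $\Omega^+(2k,2)$ [13, Sec. 3].

Let $b(r)=1$ for $r\le4$ and $b(r)=r$ otherwise. Define

$$D_{\mathbb C}(r)=\max\big(\{b(r)\}\cup\{m(q):4\le q\le r\}\big),\qquad 
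D_{\mathbb R}(r)=\begin{cases}b(r),&r\le15,\\ m(2^{\lfloor\log_2r\rfloor}),&r\ge16.\end{cases}\tag{7}$$

We write $D(r)$ for the value matching the type of mixture. For $r\ge16$ both lie between $(r^2-1)/8$ and $r^2/2$.

### 3.2. General Result

**Theorem 1.**

*(a) Let the sources be identically distributed, with finite moments of the orders used. Let their law be invariant under sign change (real case) or under all phase rotations (complex case). An equivariant estimator of degree $d$ that is consistent for one mixture of these sources has $d\ge D(r)$. Unless the mixture is real and $r=2$, it cannot be computed with square roots as the only root extractions. In the complex case, this last assertion and the bounds $d\ge m(2^k)$, $4\le2^k\le r$, need only invariance of the law under multiplication by $\mathrm j$.*

*(b) There is a continuous equivariant estimator of degree $D(r)$ that depends only on $\mathcal C$, is defined on an open neighbourhood of the model points, and is exact at each of them.*

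*(c) If equivariance is not required, the least degree of an estimator based on $\mathcal C$ and consistent at all model points is $b(r)$.*

**Corollary 2.** *No estimator obtained from finitely many bicomplex centroids, of whatever orders, by arithmetic, comparisons, moduli and halving of phases is both equivariant and consistent for two equiprobable 4-QAM sources.*

*Proof.* These operations reduce to square roots, and the source law is invariant under multiplication by $\mathrm j$. □

The AEML estimator, found to be uniform in [2], escapes because it is not consistent for equal kurtoses.

### 3.3. Tame Groups and Maps

Fix $d$. Call a finite group *tame* if each composition factor is cyclic or embeds in $S_d$. Quotients and extensions of tame groups are tame.

So are subgroups. Indeed, let a subgroup of $S_d$ map onto a simple group $S$. In its chain of pointwise stabilizers, the first term that fails to map onto $S$ has an image of index at most $d$. Hence $S$ embeds in $S_d$.

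A number is *tame over* a field $K\subset\mathbb C$ if it lies in a finite Galois extension of $K$ with tame group. By Galois theory, these are the numbers reached from $K$ by a tower of radicals and equations of degree at most $d$. When $K\subset\mathbb R$ they are stable under complex conjugation. The outputs of a procedure of degree $d$ are therefore tame over the real field generated by its inputs and constants.

Let $\mathbb A$ be the field of real algebraic numbers. All semialgebraic objects below are defined over $\mathbb A$, and we use their basic theory freely [14]. A semialgebraic map $h$ is *tame* if $h(t)$ is tame over $\mathbb A(t)$ for every $t$. Compositions of tame maps are tame.

**Lemma 3.** *A tame map is computed by a procedure of degree $d$. Its domain splits into finitely many semialgebraic pieces, on each of which it is the restriction of a continuous tame map defined on an open set.*

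*Proof.* Split the graph into connected Nash manifolds. Each has an irreducible Zariski closure $V$ and contains a point $(t,h(t))$ generic over $\mathbb A$. Express $h(t)$ through a tower of radicals and irreducible equations of degree at most $d$.

Since the point is generic, the same formula yields every point of $V$ outside a proper subvariety, for some choice of simple roots and with non-zero denominators. By quantifier elimination, sign tests identify the first correct choice. Induction on dimension handles the exceptional set.

Over a Zariski-open subset of the ambient space, the choices of roots form a finite covering. Triangulate so that the correct choice is continuous on each open simplex. It then extends over the open star of that simplex. The real part of the formula is the required extension. □

### 3.4. The Lower Bounds

Let $c_0$ be the statistic of the unmixed sources and $y_0$ the coordinate frame. We identify a frame with the orthogonal projector of $\mathcal H$ onto the span of its members, which gives it coordinates independent of their order. Let $K_0\subset\mathbb R$ be a countable field containing $\mathbb A$, the coordinates of $c_0$, and the real and imaginary parts of the constants of the procedure.

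*Proof of Theorem 1(a).* Consider first the complex case, and let $q=p^k\le r$. Index the first $q$ coordinates by $\mathbb F_p^k$. Let $H\subset U(q)$ be the Heisenberg group, generated by translations, multiplications by characters and, if $p=2$, the scalar $\mathrm j$. The quotient $H/Z(H)$ is a symplectic space $\mathbb F_p^{2k}$. The Clifford group $\Gamma$ consists of unitary matrices with algebraic entries, normalizes $H$, and induces all of $Sp(2k,p)$ on this space [15, 16]. Let it act trivially on the other coordinates.

The group $L=H\times\{\pm1\}^{r-q}$ fixes $c_0$. Take $c$ near $c_0$ in the fixed subspace $\mathcal X^L$. By equivariance and consistency, $f(c)$ is $L$-invariant and close to $y_0$. The diagonal elements of $L$ must then fix each of its lines. They act on the coordinate axes by distinct characters, so $f(c)=y_0$. Therefore

$$f(gc)=gy_0\qquad(g\in G,\ c\in\mathcal X^L\text{ near }c_0).\tag{8}$$

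Choose such a pair $(g,c)$ generic over $K_0$ in the irreducible variety $G^0\times\mathcal X^L$, where $G^0$ is the identity component. For $n\in\Gamma\cap G^0$, the substitution

$$(g,c)\mapsto(gn^{-1},nc)$$

is an automorphism of this variety, hence of the field $K_0(g,c)$. It fixes the input $gc$ and sends the output $gy_0$ to $gn^{-1}y_0$. So the permutation group induced by $\Gamma\cap G^0$ on its orbit of $y_0$ is a quotient of a subgroup of the Galois group of the output over $K_0(gc)$. It is therefore tame.

The frames in this orbit correspond bijectively to the Lagrangian subspaces of $\mathbb F_p^{2k}$: to a frame one associates the elements of $H$ diagonal in it. For $q\ge4$ the permutation group thus contains $PSp(2k,p)$, and $d\ge m(q)$. For $q=2$ it is $S_3$, whereas square roots produce only 2-groups.

In the real case take $q=2^k\ge16$ and omit the scalar $\mathrm j$. The real Clifford group induces $O^+(2k,2)$ [16]. Its elements of determinant one induce at least the simple group $\Omega^+(2k,2)$, which moves $y_0$. Again $d\ge m(q)$.

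Finally, keep $c=c_0$, take $g$ generic, and let $n$ run over the signed permutation matrices in $G^0$. The same substitutions fix $gc_0$ and permute the $r$ output projectors in all possible ways. Thus $S_r$ is tame, so $d\ge b(r)$, and square roots fail for $r\ge3$. □

The last paragraph uses only exactness at the points $gc_0$. It also proves the lower bound in (c).

### 3.5. No Other Groups Occur

From now on $d=D(r)$, so $S_r$ is tame. Put $\mathbb F=\mathbb C$ for complex mixtures and $\mathbb F=\mathbb Q$ for real ones. We use three facts about finite groups [17, 18].

- The generalized Fitting subgroup of a finite group $F$ contains its own centralizer. It is the product of the quasisimple components and the largest normal $p$-subgroups $O_p(F)$.
- A finite simple group has a solvable outer automorphism group. This depends on the classification.
- A $p$-group has a characteristic subgroup $H$ that contains its own centralizer and has $H/Z(H)$ elementary abelian (Thompson's critical subgroup).

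**Lemma 4.** *Let $F\subset GL_n(\mathbb F)$, $n\le r$, be a finite tame group, normalized by a group $\Gamma\subset GL_n(\mathbb F)$. Then $\Gamma$ induces a tame group of automorphisms of $F$.*

*Proof.* Automorphisms that are trivial on a normal subgroup and on its quotient form an abelian group. If the subgroup contains its centralizer, triviality on the quotient is automatic. We may assume $F\subset\Gamma$, and we induct on $n$.

Suppose that $\Gamma$ normalizes an abelian subgroup of $F$ having several isotypic components in $\mathbb F^n$. Let $\Gamma_0$ be the subgroup preserving each of them, so that $\Gamma/\Gamma_0\subset S_n$. By induction on each isotypic component, $\Gamma_0$ induces a tame group on $F_0=F\cap\Gamma_0$. It acts trivially on $F/F_0$, because $[\Gamma_0,F]\subset F_0$. The claim follows.

Otherwise every such abelian subgroup acts isotypically, and so is cyclic. It suffices to treat the quasisimple components and a critical subgroup $H$ of each $O_p(F)$.

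There are at most $n$ quasisimple components, since an irreducible complex constituent of their product on which $i$ of them act non-trivially has dimension at least $2^i$. Each has a tame automorphism group, by the second fact above. So $\Gamma$ induces a tame group on their product.

Since $Z(H)$ is cyclic, commutators make $H/Z(H)$ a symplectic space $\mathbb F_p^{2k}$. Up to abelian factors, $\Gamma$ acts on $H$ through a subgroup of $Sp(2k,p)$, and we may assume $k\ge1$. Every irreducible complex constituent of $H$ is faithful on $Z(H)$ and therefore has dimension $p^k$. Thus $p^k$ divides $n$, which settles the case $\mathbb F=\mathbb C$.

Let $\mathbb F=\mathbb Q$. If $n\ge2p^k$, use the inequality $D_{\mathbb C}(\lfloor r/2\rfloor)\le D_{\mathbb R}(r)$, which follows from (6) and (7). If $n=p^k$, then $H$ is rational and absolutely irreducible. Hence $Z(H)=\{\pm1\}$, $H$ is extraspecial of plus type, and the action is through $O^+(2k,2)$. This group is solvable for $k\le2$, is $S_8$ for $k=3$, and is tame by (7) for $k\ge4$. □

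### 3.6. Construction of the Estimator

We need the following standard properties of the tensor representations of $G$ [19, 20].

1. There are finitely many conjugacy classes of stabilizers.
2. Given a second representation, there are finitely many equivariant polynomial maps into it (*covariants*) whose values at each point span the subspace fixed by that point's stabilizer. This follows from polynomial approximation on the orbit, averaging, and Hilbert's finiteness theorem.
3. Generators of the invariant polynomials define a map $\pi$ whose real fibres are the orbits. After complexification, the orbit of a real point is the only closed orbit in its fibre, and its stabilizer $L$ becomes $L\exp(\mathrm j\operatorname{Lie}L)$.

All these polynomials can be taken over $\mathbb A$.

#### 3.6.1. Removing the kurtoses

Let $W$ be the space of self-adjoint operators on $\mathcal H$, and $Y\subset W$ the compact orbit formed by the frames. Let $J$ project $\mathcal H$ onto the traceless matrices, and put $S=J\mathcal C^2J$.

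At a model point, $S$ has rank $r-1$, and its range consists of the traceless combinations $\sum t_aP_a$. Indeed, the form $\sum\kappa_a^2t_a^2$ is positive definite on $\sum t_a=0$. With $e_i$ the elementary symmetric functions of the eigenvalues of $S$, set

$$\chi(\lambda)=\sum_{i=0}^{r-1}(-1)^ie_i\lambda^{r-1-i},\qquad w=2\,\mathrm{Id}-J-\chi(S)/\chi(0).\tag{9}$$

Then $w$ is a rational equivariant function of $\mathcal C$. At a model point, $\chi(0)\ne0$ and $\chi(S)/\chi(0)$ projects onto $\ker S$, so $w$ is the true frame.

It remains to retract a neighbourhood $\mathcal U=\{w:\operatorname{dist}(w,Y)\le\delta\}$ onto $Y$ by a tame equivariant map. For small $\delta$, the nearest frame $\rho(w)=\{P_a(w)\}$ is continuous, equivariant and semialgebraic. It need not be tame, so we use it only inside tests.

#### 3.6.2. Probes

Call $B=\{B_1,\dots,B_r\}\subset\mathcal H$ a *set of probes* for $w$ if $\|B_a-P_a(w)\|\le1/4$ in spectral norm. Given $w'$ near $\rho(w)$, let $M$ have as columns the dominant unit eigenvectors of the matrices $w'(B_a)$. Let $R(w',B)$ be the frame of

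$$M(M^*M)^{-1/2}.\tag{10}$$

It does not depend on the order or phases of the columns, is equivariant in $(w',B)$, and needs only $r\times r$ eigendecompositions.

If $y=\{P_a\}$ is a frame and $\|B_a-P_a\|\le1/3$, then $y(B_a)$ has an eigenvalue at least $2/3$ on $P_a$, and all its other eigenvalues are at most $1/3$. So $R(y,B)=y$, and $R$ is smooth near this compact set of pairs. Hence there are rational $\delta_0,C>0$ such that, for all probes $B$ for $w$,

$$\|R(w',B)-w'\|\le C\operatorname{dist}(w',Y)\quad\text{whenever }\|w'-\rho(w)\|\le\delta_0.\tag{11}$$

Fix a finite $1/4$-net $\mathcal N$, with algebraic entries, of the complex rank-one projectors. Taking for $B_a$ the first member within $1/4$ of $P_a(w)$, or its real part in the real case, gives an estimator $R(w,B)$ of degree $b(r)$. It is consistent by (11). This completes the proof of Theorem 1(c).

For part (b), the probes must be chosen equivariantly.

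**Lemma 5.** *There is a tame equivariant choice of probes $w\mapsto B(w)$ on $\mathcal U$.*

*Proof.* In the complex case put $v=w$. In the real case extend $w$ by zero to the imaginary Hermitian matrices, and let $v$ be the pair formed by $w$ and the bilinear form $\sum z_i^2$. In both cases $U(r)$ acts on such data, and the stabilizer $L$ of $v$ is the stabilizer of $w$ in $G$.

Since $L$ preserves $\rho(w)$, it is conjugate to a group of monomial matrices, which are signed permutations in the real case. In particular, its identity component $L^0$ is a torus. Below, "tame" means tame over $\mathbb A(w)$.

*Step 1: the torus.* List in any order the orthogonal projectors $\Pi_i$ onto the weight spaces of $L^0$ in $\mathbb C^r$. The Lie algebra of $L$ is given by linear equations, and the $\Pi_i$ are the spectral projectors of a generic element. So they are tame. Let $K_1$ be the field generated by $\mathbb A(w)$, $\mathrm j$ and their entries.

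*Step 2: the finite part.* Let $L_1\subset L$ be the subgroup commuting with all $\Pi_i$. Then $L^0$ is central in $L_1$, of finite index $\nu$, so $[L_1,L_1]$ is finite by Schur's theorem. Consequently

$$F=\{l\in L_1:\ l^\nu\in[L_1,L_1]\}$$

is a finite group with $L_1=L^0F$. It is monomial, hence tame.

By property 3, the complex stabilizer of $(v,(\Pi_i))$ is the direct product of $L_1$ and a central vector group. The definition of $F$, applied to this larger group, gives the same $F$. So every automorphism of $\mathbb C$ over $K_1$ induces an automorphism of $F$.

This automorphism preserves traces, since they are algebraic numbers and lie in $K_1$. It is therefore a conjugation in $GL_r(\mathbb C)$. In the real case it is a conjugation in $GL_r(\mathbb Q)$ once $F$ is written as signed permutations. By Lemma 4, the entries of the elements of $F$ are tame. List these elements in any order.

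*Step 3: a basis.* The point $\hat v$ formed by $v$ and the two lists has the abelian stabilizer $Z(L_1)$, which fixes some Hermitian matrix with simple spectrum. By property 2, some combination of the Hermitian covariants has simple spectrum at $\hat v$. The discriminant has degree less than $r^2$, so coefficients in $\{0,\dots,r^2\}$ suffice. Take the first such combination. A unitary matrix $u$ that diagonalizes it in increasing order can be chosen tame, and is unique up to the diagonal torus.

*Step 4: the phases.* Expand $u^{-1}v$ in a fixed basis of complex weight vectors of that torus. Among the non-zero coordinates, take the first maximal family with linearly independent weights. Call $u$ *admissible* if these coordinates are positive.

The admissible matrices form finitely many cosets $uT_0$, and at least one, of a subtorus $T_0$ that fixes $u^{-1}v$. Thus $uT_0\subset L^0u$. Each coset contains a tame matrix, because the conditions on the phases are binomial equations.

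*Step 5: averaging.* Let $\mathcal G(w)$ be the set of all admissible matrices, over all orderings in Steps 1 and 2. By construction $\mathcal G(gw)=g\mathcal G(w)$. Form

$$\mathcal P(w)=\Big\{\sum_i\Pi_i\,uNu^*\,\Pi_i:\ u\in\mathcal G(w),\ N\in\mathcal N\Big\},$$

taking real parts in the real case. Replacing $u$ by $lu$ with $l\in L^0$ does not change these matrices. So $\mathcal P(w)$ is finite, tame and equivariant.

The map $M\mapsto\sum\Pi_iM\Pi_i$ does not increase the norm, and it fixes each $P_a(w)$ because $L^0$ does. Hence $\mathcal P(w)$ has members within $1/4$ of $P_a(w)$. Let $B_a(w)$ be their mean.

By property 1, $\nu$ and $|F|$ are bounded on $\mathcal U$. Every step is therefore semialgebraic in $w$. □

The estimator $R(w,B(w))$ is already equivariant, consistent and of degree $D(r)$. It remains to remove its discontinuities away from $Y$.

#### 3.6.3. Continuity

For a vector $h$ and $t\ge0$, let $[h]_t$ be the point nearest to $h$ in the ball of radius $t$ about the origin.

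**Lemma 6.** *A continuous tame equivariant map $h:Z\to W$, on a compact invariant semialgebraic set $Z\subset W$, extends to a continuous tame equivariant map on $W$.*

*Proof.* By property 2, write $h(w)=\sum a_iS_i(w)$ with covariants $S_i$ and the coefficient vector $a$ of least norm. Then $a$ is tame and invariant, so $a=\bar a\circ\pi$ with $\bar a$ semialgebraic.

We claim that $\bar a$ is tame. Fix $t\in\pi(Z)$. By property 3, the complexified orbit over $t$ is defined over $\mathbb A(t)$. It has at most two irreducible components, each defined over an extension $K$ of degree at most 2. Choose a real point $w$ generic in one of them. Then $K(w)/K$ is regular, so the algebraic element $\bar a(t)$ has the same Galois group over $K$ as over $K(w)$. This proves the claim.

Apply Lemma 3 to $\bar a$, triangulate $\pi(Z)$ compatibly with the pieces, and order the open simplices by dimension. Let $Z_i$ be the compact preimage of the first $i$ of them. On $Z_i\setminus Z_{i-1}$, the map $h$ agrees with a continuous tame equivariant map $\tilde h$ defined on an open set $O=\pi^{-1}(O')$, which we take disjoint from $Z_{i-1}$.

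The open semialgebraic set $O'$ is a finite union of sets defined by strict polynomial inequalities [14]. Maxima and minima of these polynomials give a continuous tame invariant function $\mu\ge0$ that is positive exactly on $O$.

Suppose that $h_{i-1}$ extends $h|_{Z_{i-1}}$, starting from $h_0=0$. On $Z_i$, the difference $h-h_{i-1}$ vanishes wherever $\mu$ does. Łojasiewicz's inequality gives an integer $N$ with $\|h-h_{i-1}\|\le N\mu^{1/N}$ on $Z_i$. Put

$$h_i=h_{i-1}+[\tilde h-h_{i-1}]_{N\mu^{1/N}}\ \text{ on }O,\qquad h_i=h_{i-1}\ \text{ elsewhere}.$$

This map is continuous, tame and equivariant, and it equals $h$ on $Z_i$. □

*Proof of Theorem 1(b).* Choose a semialgebraic section $s$ of $\pi$ over $\pi(\mathcal U)$. Triangulate so that $s$ and $B\circ s$ are continuous on each open simplex, and so that the point $\pi(Y)$ is a vertex. Since $G$ is compact, $B$ is continuous on the preimage of each open simplex.

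Order the $N$ simplices by dimension, starting with $\pi(Y)$. Keeping them fixed, shrink $\mathcal U$ until $(1+C)^N\delta\le\delta_0$, with $\delta$ rational. Let $Z_i$ be the preimage in $\mathcal U$ of the first $i$ simplices.

We construct continuous tame equivariant maps $\varphi_i:\mathcal U\to W$ that fix $Y$ pointwise and satisfy

$$\varphi_i(Z_i)\subset Y,\qquad\|\varphi_i-\rho\|\le(1+C)^{i-1}\delta.$$

Take $\varphi_1(w)=w$. Given $\varphi_{i-1}$, define on $Z_i$

$$h(w)=R(\varphi_{i-1}(w),B(w))-\varphi_{i-1}(w).$$

This map is continuous on the relatively open set $Z_i\setminus Z_{i-1}$. By (11), it vanishes and is continuous at every point of $Z_{i-1}$, and its norm is at most $t=C(1+C)^{i-2}\delta$. Extend it by Lemma 6 and set $\varphi_i=\varphi_{i-1}+[h]_t$.

The last map $\varphi_N$ retracts $\mathcal U$ onto $Y$. Compose it with (9), and extract the individual projectors as in Section 3.6.2. By Lemma 3, the resulting estimator has degree $D(r)$. □

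## 4. PARTICULAR CASES

Theorem 1 leaves five cases solvable by radicals. Two real and two complex sources are covered by (3)–(5). Two more admit short formulas that are analytic near the model points. Both start from the operator $w$ of (9).

**Case of three real sources.** For a symmetric third-order tensor $t$, let $t_l$ be its $l$th matrix slice.

1. Form the space of tensors with $\operatorname{tr}t_i=0$ and $\sum_l w(t_l)_{il}=0$ for $i=1,2,3$.
2. In this space, find the unit tensor minimizing $\sum_l\|w(t_l)\|_F^2$.
3. Form the space of traceless symmetric matrices $M$ with $\operatorname{tr}(t_lM)=0$ for all $l$. Find its singular members, take unit vectors spanning their kernels, and apply (10).

Every step is equivariant, so it is enough to examine $w=y_0$. There, Step 1 imposes the six independent conditions $t_{iii}=0$ and $\sum_l t_{ill}=0$ on a ten-dimensional space. Step 2 is thus a $4\times4$ eigenproblem. Its cost $\sum_{l,a}t_{laa}^2$ vanishes only when $t_{123}$ and its permutations are the sole non-zero entries, so the least eigenvalue is simple.

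Step 3 then yields the plane of traceless diagonal matrices. The determinant has three distinct real zero lines in this plane, and the corresponding kernels are the coordinate axes. All ranks and simple roots persist near $y_0$. The estimator therefore costs one quartic and two cubics.

**Case of four real sources.** Identify $\mathbb R^4$ with the quaternions, which are the bicomplex numbers of [2]. For purely imaginary $e,f$, let $S(e,f)$ be the operator $x\mapsto exf$. These operators identify $\mathbb R^3\otimes\mathbb R^3$ with the traceless symmetric matrices. Rotations of $\mathbb R^4$ rotate the two factors independently, and reflections also exchange them.

For the standard imaginary units $e_a=f_a$, the three matrices $S(e_a,f_a)$ span the traceless diagonal matrices. Hence, at any frame,

$$JwJ=\sum_{a=1}^3(e_ae_a^T)\otimes(f_af_a^T)$$

for two orthonormal triples.

For general $w$, read $JwJ$ as a linear map between the $3\times3$ matrices of the two factors, and let $\Phi$ be its compression to symmetric matrices. When $w$ is a frame, $\Phi\Phi^T$ and $\Phi^T\Phi$ are the frames of $(e_a)$ and $(f_a)$. Apply the three-source estimator to both, and pair each estimated $e$ with the estimated $f$ maximizing $\operatorname{tr}(ee^T\Phi(ff^T))$.

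Up to signs, any two orthonormal triples can be rotated to the standard ones. So the three resulting matrices $S(e,f)$ commute exactly, and their four common eigenlines are the estimate. The construction treats the two factors alike, and is therefore equivariant under all of $O(4)$.

**Case of three complex sources.** Theorem 1(b) gives a continuous estimator that is piecewise a formula in radicals. We do not know whether it can be made analytic.

## 5. CONCLUSIONS

Among finite-step estimators based on finitely many cumulants and consistent at all model points, equivariance requires equations of degree exactly $D(r)$. The obstruction comes from inputs with Heisenberg symmetry, which admit several frames that no algebraic operation over the input field can tell apart. For two complex sources there are three such frames. This is why the real centroid formulas have no consistent equivariant complex counterpart built from the same operations. For eight or more complex sources, or sixteen or more real ones, no fixed number of $r\times r$ eigendecompositions suffices.

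Two limits of the result should be noted. The lower bound uses equivariance at the special inputs (8). This follows from equivariance almost everywhere when the estimator is continuous, but discontinuous estimators that are equivariant only almost everywhere are not covered. Also, the degree measures the largest equation solved and not the number of operations. The general construction is an existence proof, and the finite-sample accuracy of the estimators in Section 4 has not been evaluated.

## 6. REFERENCES

[1] J.-F. Cardoso and B. H. Laheld, "Equivariant adaptive source separation," *IEEE Trans. Signal Processing*, vol. 44, 1996.

[2] V. Zarzoso and A. K. Nandi, "A general theory of closed-form estimators for blind source separation," in *Proc. ICA*, 2001.

[3] J.-F. Cardoso, "Source separation using higher order moments," in *Proc. ICASSP*, 1989.

[4] T. G. Kolda, "Symmetric orthogonal tensor decomposition is trivial," arXiv:1503.01375, 2015.

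[5] J.-F. Cardoso and A. Souloumiac, "Blind beamforming for non-Gaussian signals," *IEE Proc. F*, vol. 140, 1993.

[6] J. Li, Z. Cai, W. Ding and K. Usevich, "Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors," arXiv:2610.16649, 2026.

[7] D. Palmer, D. Bommes and J. Solomon, "Algebraic representations for volumetric frame fields," *ACM Trans. Graphics*, vol. 39, 2020.

[8] C. Bajaj, "The algebraic degree of geometric optimization problems," *Discrete Comput. Geom.*, vol. 3, 1988.

[9] M. J. Bannister, W. E. Devanny, D. Eppstein and M. T. Goodrich, "The Galois complexity of graph drawing," *J. Graph Algorithms Appl.*, vol. 19, 2015.

[10] D. Luna and R. W. Richardson, "A generalization of the Chevalley restriction theorem," *Duke Math. J.*, vol. 46, 1979.

[11] O. Puny et al., "Frame averaging for invariant and equivariant network design," in *Proc. ICLR*, 2022.

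[12] J. Kollár and K. Nowak, "Continuous rational functions on real and p-adic varieties," *Math. Z.*, vol. 279, 2015.

[13] S. Guest, J. Morris, C. E. Praeger and P. Spiga, "On the maximum orders of elements of finite almost simple groups and primitive permutation groups," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[14] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] B. Bolt, T. G. Room and G. E. Wall, "On the Clifford collineation, transform and similarity groups, I, II," *J. Austral. Math. Soc.*, vol. 2, 1961.

[16] G. Nebe, E. M. Rains and N. J. A. Sloane, "The invariants of the Clifford groups," *Des. Codes Cryptogr.*, vol. 24, 2001.

[17] M. Aschbacher, *Finite Group Theory*, 2nd ed., Cambridge University Press, 2000.

[18] D. Gorenstein, R. Lyons and R. Solomon, *The Classification of the Finite Simple Groups*, Nos. 2 and 3, AMS, 1996 and 1998.

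[19] G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, 1972.

[20] C. Procesi and G. Schwarz, "Inequalities defining orbit spaces," *Invent. Math.*, vol. 81, 1985.
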